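# The exact range of the acceptance parameter in the incomplete oblique projections method for rank-deficient least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EIOP algorithm of Scolnik, Echebest and Guardarucci solves weighted least-squares problems of arbitrary rank by incomplete projections, whose accuracy is governed by a parameter $\gamma$. Its convergence theorem assumes $0<\gamma\le 1/2$. We find the exact range of $\gamma$ for the same algorithm, with the same weights and at least one inner iteration per step. Let $L$ be the largest eigenvalue of the weighted normal matrix. For each inconsistent system, EIOP converges to the nearest least-squares solution from every starting point if and only if $L\le2$ or $\gamma<1+2/L$. For $\gamma<1+2/L$ the convergence is monotone and Q-linear, with an explicit rate. Convergence in norm persists in this range for bounded operators between Hilbert spaces, whenever a least-squares solution exists. Under an explicit ill-conditioning hypothesis, we also obtain the exact worst-case one-step reduction of the residual error.

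*2020 Mathematics Subject Classification.* Primary: 65F10; Secondary: 65F20, 90C25.

*Key words and phrases.* Incomplete oblique projections, inconsistent systems, minimal norm solution, conjugate gradients, sharp tolerance.

## 1. Introduction

Image reconstruction from limited data leads to large linear systems $Ax=b$, $A\in\Re^{m\times n}$, that are both inconsistent and rank-deficient. Such a system is usually replaced by the problem

$$\min_{x\in\Re^n}\|Ax-b\|_{D_m}^2, \tag{1}$$

where $D_m$ is a positive definite diagonal matrix. With $D=\operatorname{diag}(I_n,D_m)$, solving (1) amounts to finding a pair of points at minimal $D$-distance in the affine sets

$$\mathcal P=\{[x;r]:Ax-r=b\},\qquad \mathcal Q=\{[x;0]:x\in\Re^n\}.$$

Exact alternating projections find such a pair [1], but projecting onto $\mathcal P$ is expensive. The IOP method of Scolnik, Echebest, Guardarucci and Vacchino [12] approximates this projection by an inner algorithm, ACCIM, which is stopped by a relative test with parameter $0<\gamma<1$. Its convergence was established for matrices of full column rank.

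Scolnik, Echebest and Guardarucci [10, Theorem 3.5] removed the rank hypothesis for $0<\gamma\le1/2$. They proved that the iterates of their algorithm, EIOP, approach the solution nearest to the starting point monotonically and converge to it. They gave no rate. Variants for regularized and box constrained problems appear in [9, 11]. We know of no later enlargement of the range of $\gamma$ in that theorem.

Related theories do not determine this range. The analysis of inexact alternating projections in [6] is local and concerns intersecting sets. The relative error proximal method of [13] includes a correction step that EIOP does not have. Thao [14] proves strong and linear convergence for accelerated alternating projections between possibly disjoint affine subspaces, with exact projections.

An EIOP step with a single inner iteration is a gradient step with the stepsize of Orvieto and Xiao [8], who observed numerically how that stepsize adapts to the stability limit of a scalar quadratic. Orabona and D'Orazio [7] constructed cycles for the related Polyak stepsize. The cycles used below are of the same nature.

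We show that the critical value of $\gamma$ is $1+2/L$, where $L=\lambda_{\max}(A^TD_mA)$. Below this value both conclusions of [10, Theorem 3.5] hold, with explicit rates. From this value on, both fail for *every* inconsistent system with $L>2$, from suitable starting points.

For $1/2<\gamma<1$, bare convergence in finite dimension can also be deduced from the decrease of the residuals in [10, Lemma 3.4]. That argument gives neither the monotonicity of the distances nor any information for $\gamma\ge1$. We obtain these from two inequalities for the inner iterates, (7) and (10) below.

Section 2 fixes the notation and recalls ACCIM. Section 3 presents the algorithm and the results, which are proved in Section 4. Section 5 contains an example and the conclusions.

## 2. Projection algorithms

We assume $A\ne0$ and exact arithmetic. The range and the null space are denoted by $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$. The smallest positive eigenvalue of $A^TD_mA$ is $\ell$, and the largest is $L$.

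Given $q^k=[x^k;0]$, ACCIM generates points $y^j=[z^j;\mu^j]$, starting from $y^0=q^k$. As long as $s^j=Az^j-\mu^j-b$ is nonzero, it forms

$$d^j=[-A^TD_ms^j;\,s^j],\qquad \hat d^0=d^0,\qquad \hat d^j=d^j-\frac{(\hat d^{j-1})^TDd^j}{\|\hat d^{j-1}\|_D^2}\,\hat d^{j-1}\quad(j\ge1). \tag{2}$$

Then $y^{j+1}$ is the point of the line $y^j+\Re\hat d^j$ that is $D$-nearest to the exact projection of $q^k$ onto $\mathcal P$. It is computable without knowing that projection.

The direction $d^j$ is the one in [10, (22)]. If the rows of $A$ have unit norm, it combines the oblique projections onto the hyperplanes of $Ax-r=b$ with the weights $1+(D_m)_{ii}$. We take (2) as the definition, so no normalization of the rows is needed.

## 3. Inconsistent case

### 3.1. Incomplete oblique projections algorithm

The following is Algorithm 2 of [10], with the restriction on $\gamma$ removed.

**Algorithm 1 (EIOP).**

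**Initialization:** Choose $\gamma>0$ and $x^0\in\Re^n$.

**Iterative step:** Given $x^k$, put $r^k=Ax^k-b$, $p^k=[x^k;r^k]$ and $q^k=[x^k;0]$.

- If $r^k=0$, put $x^{k+1}=x^k$.
- Otherwise run ACCIM from $y^0=q^k$ up to the first index $j\ge1$ with
$$\|s^j\|_{D_m}^2\le\gamma\left(\|r^k\|_{D_m}^2-\|y^j-y^0\|_D^2\right), \tag{3}$$
and put $x^{k+1}=z^j$.

The requirement $j\ge1$ is automatic when $\gamma<1$. For $\gamma\ge1$ it excludes the empty step.

The number of inner iterations is bounded independently of $k$, $b$ and $\ell$.

**Lemma 3.1.** *Condition (3) holds if $s^j=0$. It also holds at every inner iterate with $j\ge1$ and*

$$j\ge\frac12+\frac{\sqrt{1+L}}4\,\ln\frac{4(1+L)}{\gamma}.$$

### 3.2. Convergence of the EIOP algorithm

Let $\bar x$ be the solution of (1) nearest to $x^0$. It is the minimal norm solution if $x^0\in\mathcal R(A^T)$. Put

$$r^*=A\bar x-b,\qquad \bar p=[\bar x;r^*],\qquad \bar q=[\bar x;0].$$

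Theorem 3.5 of [10] states that, for $\gamma\le1/2$, the sequence $\|p^k-\bar q\|_D$ decreases and $p^k\to\bar p$. Our first theorem extends both statements and makes them quantitative.

**Theorem 3.2.** *Let $b$ and $x^0$ be arbitrary, let $0<\gamma<1+2/L$, and put*

$$\eta=\frac{2+(1-\gamma)L}{1+L}\in(0,2),\qquad \kappa=1-\frac{\eta\,\ell}{1+\ell}\in(0,1).$$

*Then, for every $k\ge0$,*

*(i)* $\|p^{k+1}-\bar q\|_D^2\le\|p^k-\bar q\|_D^2-\eta\|r^k-r^*\|_{D_m}^2$;

*(ii)* $\|p^{k+1}-\bar p\|_D^2\le\kappa\|p^k-\bar p\|_D^2$ *and* $\|r^{k+1}-r^*\|_{D_m}^2\le\kappa\|r^k-r^*\|_{D_m}^2$;

*(iii)* $\|r^k-r^*\|_{D_m}^2\le\dfrac{\|p^0-\bar p\|_D^2}{\eta\,(k+1)}$.

When $L>2$, this range cannot be enlarged for any inconsistent system.

**Theorem 3.3.** *Let $Ax=b$ be inconsistent and let $\gamma>0$. The following statements are equivalent.*

*(a) $L\le2$ or $\gamma<1+2/L$.*

*(b) For every $x^0$, the sequence $\{p^k\}$ converges to $\bar p$.*

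*(c) For every $x^0$ that does not solve (1), $\|p^1-\bar q\|_D<\|p^0-\bar q\|_D$.*

*If (a) fails, Algorithm 1 has an orbit of period two. If $L>2$ and $\gamma>1+2/L$, there is a nonempty open set of starting points for which $\{p^k\}$ has no limit.*

*If instead $Ax=b$ is consistent, (b) holds for every $\gamma>0$.*

**Corollary 3.4.** *Algorithm 1 converges to $\bar p$ for all systems and all starting points if and only if $0<\gamma\le1$.*

*Proof.* We always have $1<1+2/L$. There are inconsistent systems with arbitrarily large $L$, obtained for instance by repeating a unit row. Apply Theorem 3.3. □

The factor $\kappa$ is only an upper bound. For ill-conditioned matrices we can determine the best factor for the residual error.

**Theorem 3.5.** *Suppose that $L\ge6$, $\gamma>0$ and $\gamma+2\ell\le1+2/L$. Then the polynomial*

$$P(\xi)=(1+\ell)(1+L)\xi^2-(2+\ell+L+\gamma)\xi+1+\gamma$$

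*has two real roots. If $t$ is the larger one, then for every $b$*

$$\sup_{x^0}\frac{\|r^1-r^*\|_{D_m}^2}{\|r^0-r^*\|_{D_m}^2}=\rho:=t^2+\gamma(1-t),$$

*where the supremum is over the points that do not solve (1). In particular, $\|r^k-r^*\|_{D_m}^2\le\rho^k\|r^0-r^*\|_{D_m}^2$.*

The hypotheses cover the whole range $\gamma\le1/2$ of [10] whenever $L\ge6$ and $\ell\le1/4$.

Algorithm 1 also makes sense for a bounded operator $A:X\to Y$ between real Hilbert spaces. The norm of $Y$ replaces $\|\cdot\|_{D_m}$, the adjoint $A^*$ replaces $A^TD_m$, and $L=\|A\|^2$. The range of $A$ need not be closed.

**Theorem 3.6.** *In the Hilbert space setting Lemma 3.1 remains valid, and the following statements hold.*

*(i) If $0<\gamma<1+2/L$ and (1) has a solution, then parts (i) and (iii) of Theorem 3.2 hold, and $p^k\to\bar p$ in norm.*

*(ii) If $0<\gamma<1+2/L$ and (1) has no solution, then $\|x^k\|\to\infty$.*

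*(iii) If $L>2$, $\gamma>1+2/L$ and (1) has a solution with nonzero residual, then for some $x^0$ the sequence $\{p^k\}$ does not converge in norm.*

**Remark 1.** The proofs of the upper bounds use only that the chosen index $j\ge1$ satisfies (3). They therefore cover additional inner iterations, and variable parameters $0<\gamma_k\le\gamma$.

**Remark 2.** The weights of [10] matter when $\gamma\ge1$. Other weights give $d^j=[-A^TWs^j;D_m^{-1}Ws^j]$, with $W$ positive definite and diagonal. Suppose that $A^TWr^0=0$ but $A^TD_mr^0\ne0$. Then $z^1=x^0$, and $s^1=r^0-\mu^1$ is $D_m$-orthogonal to $\mu^1$. Hence (3) holds for $j=1$ and every $\gamma\ge1$, and the method stalls at a point that does not solve (1).

## 4. Proofs

We give $X=\Re^n$ the Euclidean inner product and $Y=\Re^m$ the inner product $\langle u,v\rangle=u^TD_mv$, and we drop the subscripts of the norms. Thus $A^*=A^TD_m$. The operator $H=AA^*$ is self-adjoint, with $0\le H\le LI$ and $\mathcal N(H)=\mathcal R(A)^\perp$. In finite dimension its spectrum lies in $\{0\}\cup[\ell,L]$.

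All residuals $Ax-b$ have the same orthogonal projection onto $\mathcal N(H)$. This projection is $r^*$, and we use it as the definition of $r^*$ when (1) has no solution. We write $\nu=\|r^*\|^2$.

Everything in Subsection 4.1 is valid in Hilbert spaces.

### 4.1. ACCIM applied to $Ax-r=b$

Fix $k$, write $x=x^k$ and $r=r^k$, and assume $r\ne0$. We first identify ACCIM with Craig's form [2] of the conjugate gradient method. This restates the orthogonality relations of [10, Lemma 4.1], and no novelty is claimed for it.

**Lemma 4.1.** *Every inner iterate with $j\ge1$ satisfies*

$$z^j=x-A^*\mu^j,\qquad s^j=r-(I+H)\mu^j,\qquad \mu^j\in\mathcal K_j,\qquad s^j\perp\mathcal K_j,$$

*where $\mathcal K_j=\operatorname{span}\{r,Hr,\dots,H^{j-1}r\}$ has dimension $j$.*

*Proof.* Let $Jv=[-A^*v;v]$. Then $\langle Ju,Jv\rangle=\langle u,(I+H)v\rangle$, and $Jv$ is orthogonal to the directions $[z;Az]$ of $\mathcal P$. Hence the projection of $q^k$ onto $\mathcal P$ is $q^k+J(I+H)^{-1}r$.

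By (2), $d^j=Js^j$. Induction gives $y^j=q^k+J\mu^j$, which yields the formulas for $z^j$ and $s^j$.

In the variable $\mu$, each step makes the residual $s^j$ conjugate to the preceding direction with respect to $I+H$. It then minimizes the $(I+H)$-norm of the error along the resulting direction. This is the conjugate gradient method for $(I+H)\mu=r$, started at zero. The remaining assertions are its standard properties [5]. □

Now fix $j\ge1$ and write $\mu=\mu^j$, $s=s^j$ and

$$x^+=x-A^*\mu,\qquad r^+=Ax^+-b=r-H\mu=\mu+s.$$

We shall use the quantities

$$\sigma=\|s\|^2,\quad a=\|A^*\mu\|^2,\quad T=\|r\|^2-\langle r,\mu\rangle,\quad M=\langle\mu,r-r^*\rangle,\quad R=\|r-r^*\|^2.$$

When (1) has a solution, we also put $e=x-\bar x$ and $V=\|e\|^2+R=\|p^k-\bar p\|^2$. A superscript $+$ refers to $x^+$, and a subscript $k$ refers to the $k$-th outer step. Note that

$$\|r\|^2=R+\nu,\qquad \|p^k-\bar q\|^2=V+\nu. \tag{4}$$

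Since $s\perp\mu$, we have $\langle r,\mu\rangle=\|\mu\|^2+a=\|y^j-y^0\|^2$. The acceptance condition (3) is therefore

$$\sigma\le\gamma T. \tag{5}$$

The next two lemmas do not assume (5).

**Lemma 4.2.** *We have*

$$\|r^+\|^2=\|\mu\|^2+\sigma,\qquad \|r-\mu\|^2=T-a,\qquad R-R^+=T+a-\sigma, \tag{6}$$

$$T+\sigma\le(1+L)\,a, \tag{7}$$

$$T=T_\infty+E,\quad\text{where}\quad T_\infty=\langle r,H(I+H)^{-1}r\rangle,\quad E=\langle s,(I+H)^{-1}s\rangle. \tag{8}$$

*If (1) has a solution, then also*

$$\|e\|^2-\|e^+\|^2=2M-a,\qquad V-V^+=2M+T-\sigma. \tag{9}$$

*Proof.* The identities (6) follow from $s\perp\mu$ and $\|\mu\|^2=\langle r,\mu\rangle-a$.

We have $H\mu=(r-\mu)-s$, and $s$ is orthogonal to both $r$ and $\mu$. Hence

$$T-a+\sigma=\|H\mu\|^2\le L\langle\mu,H\mu\rangle=La,$$

which is (7).

Let $\mu^\infty=(I+H)^{-1}r$. Then

$$E=\langle s,\mu^\infty-\mu\rangle=\langle s,\mu^\infty\rangle=\langle r,\mu^\infty\rangle-\langle r,\mu\rangle,$$

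while $T_\infty=\|r\|^2-\langle r,\mu^\infty\rangle$. This proves (8).

Finally, $e^+=e-A^*\mu$ and $Ae=r-r^*$ give the first identity in (9). Adding the last identity in (6) gives the second. □

The difficulty in (9) lies in the term $M$, since the orthogonality relations say nothing directly about $r^*$. We bound it by using the Ritz decomposition, which underlies the classical link between conjugate gradients and Gauss quadrature [3].

**Lemma 4.3.** *The projection of $\mu$ onto $\mathcal N(H)$ is $\chi r^*$ for some $\chi\in(0,1]$. Moreover,*

$$M+T\ge R,\qquad LM\ge T. \tag{10}$$

*Proof.* Let $H_j$ be the compression of $H$ to $\mathcal K_j$, that is, the restriction of $H$ followed by the orthogonal projection onto $\mathcal K_j$. For $i<j$ we have $H_j^ir=H^ir$. Thus $r$ is a cyclic vector of the self-adjoint operator $H_j$, whose eigenvalues are therefore simple:

$$0\le\theta_1<\dots<\theta_j\le L.$$

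Define

$$\pi_i(\lambda)=\prod_{h\ne i}\frac{\theta_h-\lambda}{\theta_h-\theta_i},\qquad v_i=\pi_i(H)r=\pi_i(H_j)r,\qquad u_i=\frac1{1+\theta_i}.$$

The $v_i$ are orthogonal eigenvectors of $H_j$, and $r=\sum_iv_i$. Lemma 4.1 gives $(I+H_j)\mu=r$, so $\mu=\sum_iu_iv_i$.

The projection of $v_i$ onto $\mathcal N(H)$ is $\pi_i(0)r^*$. Hence that of $\mu$ is $\chi r^*$, with $\chi=\sum_iu_i\pi_i(0)$. The polynomial $1-(1+\lambda)\sum_iu_i\pi_i(\lambda)$ has degree at most $j$, vanishes at every $\theta_i$, and equals $1$ at $\lambda=-1$. It is therefore $\prod_i(\theta_i-\lambda)/(1+\theta_i)$, and

$$1-\chi=\prod_i\frac{\theta_i}{1+\theta_i}\in[0,1).$$

Since $M=\langle\mu,r\rangle-\chi\nu$, we obtain $M+T=\|r\|^2-\chi\nu\ge R$.

For the second inequality, choose signs $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_i\pi_i(0)=|\pi_i(0)|$, and consider

$$v=\sum_i\varepsilon_i\sqrt{u_i}\,v_i.$$

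Because $\langle H\mu,r\rangle=\langle r-\mu-s,r\rangle=T$, we have

$$\langle v,(LI-H)v\rangle=\sum_iu_i(L-\theta_i)\|v_i\|^2=\langle\mu,(LI-H)r\rangle=L\langle\mu,r\rangle-T.$$

The operator $LI-H$ equals $LI$ on $\mathcal N(H)$ and is nonnegative on the invariant subspace $\mathcal N(H)^\perp$. Hence

$$\langle v,(LI-H)v\rangle\ge L\nu S^2,\qquad S=\sum_i\sqrt{u_i}\,|\pi_i(0)|.$$

Now $\pi_1(0)=\prod_{h\ge2}\theta_h/(\theta_h-\theta_1)\ge1$. Therefore $S\ge\sqrt{u_1}\ge\sqrt{u_i}$ for every $i$, and

$$S^2\ge\sum_iu_i|\pi_i(0)|\ge\chi.$$

It follows that $L\langle\mu,r\rangle-T\ge L\chi\nu$, which is $LM\ge T$. □

*Proof of Lemma 3.1.* By (8), $T\ge0$, so (5) holds if $s=0$.

For the second assertion we use the usual Chebyshev comparison. By Lemma 4.1, $E$ is the minimum of $\langle r,\phi(H)^2(I+H)^{-1}r\rangle$ over the real polynomials $\phi$ of degree at most $j$ with $\phi(-1)=1$.

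Let $C_{2j-1}$ be the Chebyshev polynomial of the first kind of degree $2j-1$. As it is odd,

$$\psi(\lambda)=\sqrt\lambda\;C_{2j-1}\big(\sqrt{\lambda/L}\big)$$

is a real polynomial of degree $j$. It satisfies $\psi(\lambda)^2\le\lambda$ on $[0,L]$. Also $|\psi(-1)|=\sinh((2j-1)\varphi)$, where $\sinh\varphi=L^{-1/2}$.

The choice $\phi=\psi/\psi(-1)$ gives $E\sinh^2((2j-1)\varphi)\le T_\infty$. By (8),

$$\sigma\le(1+L)E\le\frac{(1+L)\,T}{\cosh^2((2j-1)\varphi)}\le4(1+L)\exp\big(-2(2j-1)\varphi\big)\,T.$$

Since $\varphi\ge\tanh\varphi=(1+L)^{-1/2}$, the stated bound on $j$ implies (5). □

If $r=0$, we put $\mu=s=0$, and (5)–(10) hold trivially.

### 4.2. Proof of Theorem 3.2

From (6), (7) and (5),

$$R-R^+\ge T-\sigma+\frac{T+\sigma}{1+L}=\frac{(2+L)T-L\sigma}{1+L}\ge\eta T. \tag{11}$$

The definition of $\eta$ gives $\eta-(2-\eta)/L=1-\gamma$. Hence, from (9), (5) and (10),

$$V-V^+\ge2M+(1-\gamma)T=\eta\,(M+T)+(2-\eta)\Big(M-\frac TL\Big)\ge\eta R. \tag{12}$$

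In view of (4), this proves (i).

By (11), the sequence $\{R_k\}$ is nonincreasing. Summing (12) gives

$$\eta(k+1)R_k\le\eta\sum_{i=0}^kR_i\le V_0,$$

which is (iii). Finite dimension has not been used so far.

The vector $x^0-\bar x$ is orthogonal to $\mathcal N(A)$, and every increment $x^{k+1}-x^k$ lies in $\mathcal R(A^*)$. Thus $e\perp\mathcal N(A)$ at every step, and $R=\|Ae\|^2\ge\ell\|e\|^2$. This and (8) yield

$$R\ge\frac{\ell}{1+\ell}V,\qquad T\ge T_\infty\ge\frac{\ell}{1+\ell}R. \tag{13}$$

These two bounds hold for every $\gamma$. Inserting them in (12) and (11) proves (ii). □

### 4.3. Proof of Theorem 3.3

*Sufficiency.* If $\gamma<1+2/L$, then (b) and (c) follow from Theorem 3.2.

Let $L\le2$ and let $\gamma$ be arbitrary. By (10), $2M\ge T$, and by (7), $\sigma\le3a-T$. So (9) and (6) give

$$V-V^+\ge3(T-a)=3\|r-\mu\|^2.$$

Moreover, by (13),

$$\|r\|\,\|r-\mu\|\ge T\ge\frac{\ell}{1+\ell}R.$$

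These two inequalities prove (c). The first also shows that the residuals are bounded and that $\|r-\mu\|$ tends to zero along the outer iterations. The second then gives $R_k\to0$, and $V_k\to0$ by (13).

*Consistent systems.* If $r^*=0$, then $M=\|\mu\|^2+a\ge a$. By (10), $(1+L)M\ge R$. Hence

$$\|e\|^2-\|e^+\|^2=2M-a\ge M\ge\frac{\ell}{1+L}\|e\|^2,$$

and (b) holds for every $\gamma$.

*An orbit of period two.* Let $\nu>0$ and $L>2$. The first inner iterate is

$$\mu^1=\tau r,\qquad \tau=\frac{\|r\|^2}{\|r\|^2+\langle r,Hr\rangle},\qquad\text{so that}\qquad r^+-r^*=(I-\tau H)(r-r^*). \tag{14}$$

Suppose that $r=r^*+v$, where $Hv=Lv$ and $\|v\|=\zeta>0$. Such a residual is attained, because $v\in\mathcal R(A)$. In this case

$$s^1=\frac{L(\zeta^2r^*-\nu v)}{\nu+(1+L)\zeta^2},\qquad T=(1-\tau)(\nu+\zeta^2),$$

and we find

$$\tau=\tau(\zeta):=\frac{\nu+\zeta^2}{\nu+(1+L)\zeta^2},\qquad \frac\sigma T=g(\zeta):=\frac{L\nu}{\nu+(1+L)\zeta^2}.$$

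Define $c>0$ by $c^2=\nu(L-2)/(L+2)$. Then $\nu+(1+L)c^2=\nu L^2/(L+2)$, and therefore

$$\tau(c)=\frac2L,\qquad g(c)=1+\frac2L.$$

If $\gamma\ge1+2/L$ and $\|v\|=c$, the first inner iterate is accepted and takes $r^*+v$ to $r^*-v$. The same applies to $-v$. The two increments of $x$ are $\mp(2/L)A^*v$, so $x^2=x^0\ne x^1$. Since $x^0-\bar x=A^*v/L$, we also have $p^1-\bar p=-(p^0-\bar p)$. By (4), both (b) and (c) fail.

*An open set without convergence.* Now let $\gamma>1+2/L$. We write the argument so that it also applies in Hilbert spaces.

Put $f(\zeta)=\zeta\,(L\tau(\zeta)-1)$. Since $\tau'(\zeta)=-2L\nu\zeta/(\nu+(1+L)\zeta^2)^2$, we have

$$f(c)=c,\qquad f'(c)=1+Lc\,\tau'(c)=\frac8{L^2}-1\in(-1,1).$$

Fix $L'\in(0,L)$. In finite dimension, choose it so that $H$ has no eigenvalue in $(L',L)$. By continuity there are $h\in(0,c)$ and $\delta>0$ such that

$$|f'|\le1-\delta,\qquad g\le\gamma-\delta,\qquad \tau\le\frac2{L'}-\delta\qquad\text{on }[c-h,c+h].$$

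In particular, $|f(\zeta)-c|\le(1-\delta)h$ on this interval.

For $0<\epsilon<L-L'$, let $Y_\epsilon\ne\{0\}$ and $Y'$ be the spectral subspaces of $H$ for $[L-\epsilon,L]$ and $(0,L']$, respectively. Define

$$U=\big\{v+w:\ v\in Y_\epsilon,\ w\in Y',\ c-h\le\|v\|\le c+h,\ \|w\|\le\epsilon\big\}.$$

Let $r-r^*=v+w\in U$ and $\zeta=\|v\|$. The numbers $\|r\|^2$, $\langle r,Hr\rangle$ and $\|Hr\|^2$ differ from $\nu+\zeta^2$, $L\zeta^2$ and $L^2\zeta^2$ by $O(\epsilon)$. For $j=1$, both $\tau$ and $\sigma/T$ are rational functions of these three numbers, with denominators bounded away from zero. Also $\|Hv-Lv\|\le\epsilon\zeta$. Hence, uniformly on $U$,

$$\tau=\tau(\zeta)+O(\epsilon),\qquad \frac\sigma T=g(\zeta)+O(\epsilon),\qquad \|(I-\tau H)v\|=f(\zeta)+O(\epsilon).$$

For sufficiently small $\epsilon$, it follows that:

- the first inner iterate is accepted;
- $\|(I-\tau H)v\|$ lies in $[c-h,c+h]$;
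- $0<\tau<2/L'$, so that $\|(I-\tau H)w\|\le\|w\|$.

By (14), $r^+-r^*\in U$. Thus, if $r^0-r^*\in U$, then for every $k$ we have $r^k-r^*\in U$ and

$$\|r^{k+1}-r^k\|\ge\frac{\|Hr^k\|}{1+L}\ge\frac{(L-\epsilon)(c-h)}{1+L}>0.$$

So $\{p^k\}$ has no limit. Such starting points exist, because $Y_\epsilon\subset\mathcal R(H)\subset\mathcal R(A)$.

In finite dimension $Y_\epsilon\oplus Y'=\mathcal R(A)$, so $U$ has nonempty interior relative to $\mathcal R(A)$. The preimage of this interior under the affine map $x^0\mapsto Ax^0-b-r^*$ is the required open set. □

### 4.4. Proof of Theorem 3.5

Put $\alpha=1+\ell$, $\beta=1+L$ and $K=\ell+L-\gamma$, so that

$$P(\xi)=\gamma(1-\xi)-(1-\alpha\xi)(\beta\xi-1).$$

The hypotheses give

$$\gamma+2\ell\le\tfrac43,\qquad 2+(1-\gamma)L\ge2\ell L. \tag{15}$$

*Location of the root.* We have $P(1/\alpha)=\gamma\ell/\alpha>0$. By (15), $2\gamma+2\ell+4\gamma\ell\le\frac83+\frac89<L$, so

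$$P\Big(\frac1{1+2\ell}\Big)=\frac{\ell\,(2\gamma+2\ell+4\gamma\ell-L)}{(1+2\ell)^2}<0.$$

Hence the roots $t_-$ and $t$ are real, with $t_-<1/(1+2\ell)<t<1/\alpha$. In particular $0<1-t<2\ell$. Using $P(t)=0$, we obtain

$$P'(t)=\alpha\beta(t-t_-)=K-\frac{2(1+\gamma)(1-t)}{t}\in(0,K). \tag{16}$$

*A multiplier.* Let $\omega=(2t-\gamma)/P'(t)$. We claim that

$$\omega\alpha\beta\ge1,\qquad B_1:=2-\gamma-\omega K\ge0,\qquad B_0:=1-\gamma+\omega(1+\gamma)\ge0. \tag{17}$$

By (16), the first inequality is equivalent to $t+t_-\ge\gamma$. As $t+t_-=(\alpha+\beta+\gamma)/(\alpha\beta)$, this means

$$2+(1-\gamma)L\ge\ell(\gamma L+\gamma-1).$$

It follows from (15), because $\gamma L+\gamma-1\le2L$.

For the second inequality, (16) gives

$$B_1P'(t)=2(1-t)\Big(K-\frac{(2-\gamma)(1+\gamma)}t\Big).$$

This is positive, since

$$\gamma+\frac{(2-\gamma)(1+\gamma)}t\le\gamma+\frac94(1+2\ell)\le\frac94\cdot\frac73<L.$$

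The third inequality is clear if $\gamma\le1$, because $\omega>0$. If $\gamma>1$, then $P'(t)<K$ and (15) give

$$\begin{aligned}B_0P'(t)&\ge(1-\gamma)K+(1+\gamma)(2t-\gamma)\\&=2+(1-\gamma)(L+\ell)-2(1+\gamma)(1-t)\ \ge\ 12\ell-\frac\ell3-\frac{28\ell}3>0.\end{aligned}$$

This proves (17). In particular, $0<\omega\le(2-\gamma)/K<1$.

*Upper bound.* As in the proof of the Kantorovich inequality, we use that $(\lambda-\ell)(L-\lambda)\ge0$ on $[\ell,L]$. With $\chi$ from Lemma 4.3, this gives

$$\langle(H-\ell I)\mu,(LI-H)\mu\rangle\ge-\ell L\chi^2\nu.$$

Substituting $H\mu=r-\mu-s$, and using that $s$ is orthogonal to $r$ and $\mu$, we get

$$\sigma\le\langle r-\alpha\mu,\beta\mu-r\rangle+\ell L\chi^2\nu. \tag{18}$$

We combine (5) and (18) with the weights $1-\omega$ and $\omega$. By (6),

$$\|r^+\|^2\le\|\mu\|^2+(1-\omega)\gamma T+\omega\langle r-\alpha\mu,\beta\mu-r\rangle+\omega\ell L\chi^2\nu. \tag{19}$$

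Consider the quadratic

$$F(\xi)=\xi^2+(1-\omega)\gamma(1-\xi)+\omega(1-\alpha\xi)(\beta\xi-1)=\xi^2+\gamma(1-\xi)-\omega P(\xi).$$

We have $F(t)=\rho$ and $F'(t)=0$. Hence $F(\xi)=\rho-C(\xi-t)^2$, where $C=\omega\alpha\beta-1\ge0$.

The first three terms on the right of (19) result from $F$ on replacing $1,\xi,\xi^2$ by $\|r\|^2,\langle r,\mu\rangle,\|\mu\|^2$. Their sum is therefore

$$\rho\|r\|^2-C\|\mu-tr\|^2\le\rho(R+\nu)-C(\chi-t)^2\nu=\rho R+F(\chi)\nu.$$

Thus

$$R^+\le\rho R-\nu\big(1-F(\chi)-\omega\ell L\chi^2\big).$$

The identity $(1-\alpha\chi)(\beta\chi-1)+\ell L\chi^2=(1-\chi)\big((1+\ell+L)\chi-1\big)$ gives

$$1-F(\chi)-\omega\ell L\chi^2=(1-\chi)\big((1-\chi)B_0+\chi B_1\big).$$

This is nonnegative by (17), since $0<\chi\le1$. Hence $R^+\le\rho R$.

*Lower bound.* Let $\xi\in(t,1/\alpha)$. Then $P(\xi)>0$ and $1/\xi-1\in(\ell,2\ell)\subset(\ell,L)$. Choose a unit vector $v$, a combination of eigenvectors of $H$ for $\ell$ and $L$, such that $\langle v,Hv\rangle=1/\xi-1$.

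Applied to the vector $r=v$, the first conjugate gradient step gives $\mu^1=\xi v$ and $T=1-\xi$. Since $(H-\ell I)(LI-H)v=0$, the computation leading to (18) yields

$$\sigma=(1-\alpha\xi)(\beta\xi-1)=\gamma T-P(\xi)<\gamma T.$$

The map $r\mapsto\mu^1$ is continuous and homogeneous of degree one on $Y\setminus\{0\}$. So for $r^0=r^*+Nv$ with $N$ large, the first inner iterate is accepted, and

$$\lim_{N\to\infty}\frac{R_1}{R_0}=\xi^2+\gamma(1-\xi)-P(\xi).$$

As $\xi\downarrow t$, the right side tends to $\rho$. □

### 4.5. Proof of Theorem 3.6

Subsection 4.1 and inequality (11) hold in Hilbert spaces. So does (12), if (1) has a solution.

*(i)* Parts (i) and (iii) of Theorem 3.2 follow as before. In particular, $\{R_k\}$ is nonincreasing and summable, and $\|e_k\|^2=V_k-R_k$ converges.

We show that $\{e_k\}$ is a Cauchy sequence by adapting an argument of Hanke, Neubauer and Scherzer [4]. Let $\mu_i$ be the vector $\mu$ accepted at the outer step $i$. By (6) and (11), $\|r^i-\mu_i\|^2\le T_i\le R_i/\eta$, so

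$$\|\mu_i-r^*\|\le(1+\eta^{-1/2})\sqrt{R_i}.$$

Let $k<k'$. Since $Ae_{k'}=r^{k'}-r^*$ is orthogonal to $r^*$, and $R_{k'}\le R_i$ for $i<k'$,

$$|\langle e_k-e_{k'},e_{k'}\rangle|=\Big|\sum_{i=k}^{k'-1}\langle\mu_i-r^*,r^{k'}-r^*\rangle\Big|\le(1+\eta^{-1/2})\sum_{i\ge k}R_i.$$

It follows that

$$\|e_k-e_{k'}\|^2=\|e_k\|^2-\|e_{k'}\|^2-2\langle e_k-e_{k'},e_{k'}\rangle\longrightarrow0\qquad(k,k'\to\infty).$$

The limit of $\{e_k\}$ lies in $\mathcal N(A)^\perp$, as every $e_k$ does. It also lies in $\mathcal N(A)$, because $R_k\to0$. Hence it is zero, and $p^k\to\bar p$.

*(ii)* By (11), $T_k\to0$. By (8), $T_k\ge\|A^*r^k\|^2/(1+L)$, so $A^*r^k\to0$. We conclude as in [14, Proposition 3.2]. A bounded subsequence of $\{x^k\}$ would have a weak cluster point $x$ with $A^*(Ax-b)=0$, and this point would solve (1).

*(iii)* This was proved in the last part of Subsection 4.3. □

## 5. An example

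The threshold can be checked by hand on a small rank-deficient problem with unit rows and the usual starting point. Take

$$A=\begin{pmatrix}1&0\\1&0\\1&0\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}4\\0\\0\\0\end{pmatrix},\qquad D_m=I_4,\qquad x^0=0.$$

Here $\bar x=(1,0)^T$ and $L=4$, so the critical value is $3/2$. The first inner iterate is

$$z^1=(2,0)^T,\qquad \mu^1=(-2,0,0,0)^T,\qquad s^1=(0,2,2,2)^T,$$

and condition (3) reads $12\le8\gamma$.

If $\gamma\ge3/2$, this iterate is accepted. At $x^1=(2,0)^T$ the condition is again $12\le8\gamma$, and the algorithm returns to the origin. It alternates between these two points forever.

If $\gamma<3/2$, the first inner iterate is rejected. The second is the exact projection, because $H$ has only two distinct eigenvalues. It gives $x^1=(4/5,0)^T$, and the sequence converges to $\bar x$ by Theorem 3.2.

**Conclusions.** The restriction $\gamma\le1/2$ in [10] can be replaced by $\gamma\le1$ without any knowledge of the matrix, and by $\gamma<1+2/L$ in general. In these ranges EIOP converges monotonically and linearly, with a bounded number of inner iterations per step. The first range is optimal over all systems, and the second is optimal for each inconsistent system with $L>2$. We have not determined the exact one-step factor outside the hypotheses of Theorem 3.5, nor the value of $\gamma$ that minimizes the total work.
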